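# Design Continuity and Corners Determine the Minimax Rate of Distance-Based Regression on Piecewise Smooth Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the minimax rate of expected boundary sup-loss for regression rules that see only outcomes and distances to the query point. The boundary is a fixed piecewise $C^2$ planar Jordan curve without cusps. Regressions have Hölder smoothness $q\ge2$, conditional variances are bounded, and the design density is bounded above and below with a given modulus of continuity $\omega$. Let $h_n$ solve $nh^4\omega(h)^2=\log n$ and put $\omega_n=\omega(h_n)$. For every modulus and every sufficiently large envelope, the rate is

$$\Big(\frac{\omega_n^2\log n}{n}\Big)^{1/4}+\mathbf 1\{\text{the boundary has a corner}\}\Big(\frac1{n\log(e/\omega_n)}\Big)^{1/4}.$$

It is the same for unsigned and signed distances, and for common-map and point-indexed rules. The known scale $(\log n/n)^{1/4}$ is the endpoint $\omega\equiv1$, and it is beaten whenever $\omega(0+)=0$. With a Hölder density and at least one corner, the rate is $(n\log n)^{-1/4}$, so the logarithm moves to the denominator. On a polygon this rate cannot be improved even if the design is known to be uniform. The upper bound is attained by a multiscale radial estimator that detects nearby corners from the distances themselves.

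## 1 Introduction

A regression discontinuity design compares units on the two sides of an assignment threshold [Hahn et al., 2001]. With a bivariate score the threshold is a curve, and the object of interest is the treatment effect at each of its points [Keele and Titiunik, 2015]. A common practice replaces each score by its distance to the boundary point under study. Cattaneo et al. [2026], henceforth CTY, analyze this reduction and prove a minimax lower bound of order $n^{-1/4}$ for the uniform error, however smooth the regression is.

CausalSmith [2026], henceforth CS, raises that bound to $(\log n/n)^{1/4}$. The bound holds for unsigned distances on a square support and for signed distances around a treated rectangle. In the signed experiment, CS also gives a matching upper bound that is conditional on three analytic inputs. The least favorable densities are continuous but not equicontinuous in $n$, and the query points stay away from the corners. These results therefore leave open what distance compression costs under a regular design, and whether corners impose a cost of their own.

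This paper answers both questions for every piecewise $C^2$ boundary without cusps. For $q\ge2$ and a sufficiently large envelope, Theorem 3 shows that the minimax risk has order

$$\rho_n+\iota\,\delta_n,\qquad \rho_n=\Big(\frac{\omega_n^2\log n}{n}\Big)^{1/4},\qquad \delta_n=\{n\log(e/\omega_n)\}^{-1/4},$$

where $\iota$ indicates the presence of a corner. The constants do not depend on $\omega$, and the outcomes need only a bounded conditional variance.

The two terms have different causes. The edge term $\rho_n$ in Theorem 1 arises because an angular tilt of the density can hide a shift of the regression. It contains the CS lower bounds as the case $\omega\equiv1$.

The corner term $\delta_n$ in Theorem 2 is new. Consider a query point at distance $a$ from the corner of a polygon, and a linear regression whose gradient is perpendicular to the bisector. Its mean over the circle section of radius $r\gg a$ differs from its value at the query point by a constant of order $a$, plus a term of order $a^2/r$. The constant is confounded with the intercept. Only the second term reveals the confounding, and it carries information of order

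$$n\int_a^1\Big(\frac{a^2}{r}\Big)^2r\,dr=na^4\log(1/a).$$

This is of order one when $a\asymp(n\log n)^{-1/4}$. A rough density makes the larger radii uninformative and shortens the logarithmic range.

Every dyadic annulus contributes equally to this integral. The estimator in Proposition 1 accordingly averages over logarithmically many annuli. It applies one map at all query points and is not told where the corners are.

Section 2 discusses earlier work. Sections 3 and 4 define the experiments and the estimator. Section 5 states the results, and Section 6 interprets them. The appendices contain the auxiliary lemmas and all proofs.

## 2 Related Literature

The closest papers are CTY and CS. Theorem 2 of CTY shows that a local polynomial in distance with bandwidth $h$ has bias of order $h$ near a kink, whatever its degree. That statement concerns one family of estimators. Their Theorem 6 covers all common-map rules, through a two-point construction in which both the support and the density are perturbed. CS fixes the support, perturbs the density at many boundary points, and obtains the additional logarithm. Table 1 summarizes the comparison.

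| Question | Nearest earlier result | Result here (piecewise $C^2$ boundary, $q\ge2$) |
|---|---|---|
| Unsigned distances | CS, Theorems 1–2: lower bound $(\log n/n)^{1/4}$, with no density modulus | Matching bounds for every modulus and both decision classes |
| Signed distances | CS, Theorems 3–4: the same lower bound, with a conditional upper bound | Matching bounds for every modulus, without analytic inputs |
| Cost of a corner | CTY, Theorem 2: first-order bias of local polynomials | Minimax rate $(n\log n)^{-1/4}$ under Hölder densities |

Table 1: Earlier benchmarks and the results of this paper.

Several ingredients are borrowed. Hiding a regression shift by an angular tilt of the density is the device in Lemmas 2 and 6 of CS. The testing step is the standard second-moment bound for an average of likelihood ratios; see Tsybakov [2009, Chapter 2]. Kernels with prescribed moments are classical in boundary correction [Gasser and Müller, 1979]. Samworth [2012], Okuno and Shimodaira [2020] and Cao et al. [2021] remove bias with signed weights that depend only on distances or their ranks.

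Pal and Tewodrose [2025] expand radial kernel operators at kinks. Bertin and Klutchnikoff [2026] obtain minimax rates for density estimation on singular domains when locations are observed. A logarithmic gain caused by logarithmically divergent information is familiar from nonregular parametric models [Woodroofe, 1972]. To the best of my knowledge, the corner rate and the dependence of the frontier on the design modulus have not been established before.

## 3 Setup: Geometry, Law Classes, and Risks

The unsigned and signed experiments can be described together.

**Definition 1.** (Curvilinear polygon) *A curvilinear polygon is a compact set $S\subset\mathbb R^2$ bounded by a Jordan curve $\mathcal B$. The curve is either regular and $C^2$, or a concatenation of finitely many regular $C^2$ arcs that meet at interior angles in $(0,2\pi)\setminus\{\pi\}$. The junctions are called corners. Put $\iota=1$ if there is a corner and $\iota=0$ otherwise. For $x\in\mathcal B$, let $a(x)$ be the distance to the nearest corner, with $a(x)=\infty$ if $\iota=0$.*

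**Definition 2.** (Geometry $G$) *A geometry consists of a curvilinear polygon $S$ and one of two specifications.*

- ***(Unsigned.)*** *The support is $\mathcal X=S$, and the only arm is $S$.*
- ***(Signed.)*** *The support $\mathcal X$ is a square containing $S$ in its interior. The treated arm is $S$ and the control arm is $\mathcal X\setminus S$.*

*In both cases, $f_0=1/\operatorname{area}(\mathcal X)$.*

The unit square and the treated rectangle in CS are geometries with $\iota=1$.

**Definition 3.** (Modulus and frontier scales) *A modulus is a nondecreasing function $\omega:(0,\infty)\to(0,1]$ such that $\omega(1)=1$ and $\omega(t)/t$ is nonincreasing. For $n\ge3$, let $h_n$ solve $nh^4\omega(h)^2=\log n$, and put*

$$\omega_n=\omega(h_n),\qquad \Lambda_n=\log(e/\omega_n),\qquad \rho_n=h_n\omega_n=\sqrt{\frac{\log n}{nh_n^2}},\qquad \delta_n=(n\Lambda_n)^{-1/4}.$$

A modulus is continuous on $(0,\infty)$ and satisfies

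$$\omega(t)\ge\omega(s)\min\{1,t/s\},\qquad s,t>0.\tag{1}$$

In particular, $\min\{t,1\}\le\omega(t)\le1$. Hence $h_n$ exists, is unique, and obeys

$$(\log n/n)^{1/4}\le h_n\le(\log n/n)^{1/6},\qquad 1\le\Lambda_n\le1+\log n.\tag{2}$$

**Definition 4.** (Law class $\mathcal P(G,\omega,q,L)$) *For an integer $q\ge1$ and $L\ge4$, the class consists of the laws $P$ of $(Y,X)$ with the following properties.*

- ***(Design.)*** *$X$ is supported on $\mathcal X$ and has a continuous density $f$ there, with $L^{-1}\le f\le L$ and $|f(z)-f(z')|\le L\omega(\|z-z'\|)$ for $z\neq z'$.*
- ***(Regression.)*** *On each arm $A$, $\mathbb E[Y\mid X]=\mu_A(X)$. On the convex hull of $\mathcal X$, the function $\mu_A$ is $C^{q-1}$, its derivatives of orders $0,\dots,q-1$ are bounded by $L$, and $D^{q-1}\mu_A$ is $L$-Lipschitz.*
- ***(Variance.)*** *$\operatorname{Var}(Y\mid X)\le L$.*

*The target on $\mathcal B$ is $\theta_P=\mu_S$ in the unsigned experiment and $\theta_P=\mu_S-\mu_{\mathcal X\setminus S}$ in the signed experiment.*

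When $\omega\equiv1$, the modulus condition is vacuous and the density condition is that of CS.

**Definition 5.** (Distance data and risks) *Given an i.i.d. sample, the data at $x\in\mathcal B$ are $V_n(x)=((Y_i,\|X_i-x\|):i\le n)$. In the signed experiment, each distance also carries a sign recording the arm of $X_i$. A point-indexed rule has the form $\widehat\theta(x)=T_{n,x}(V_n(x))$, with law-independent Borel maps $T_{n,x}$. It is a common-map rule if $T_{n,x}$ does not depend on $x$. The risks $R_n^{\rm PI}\le R_n^{\rm CM}$ are the infima, over these two classes, of*

$$\sup_{P\in\mathcal P(G,\omega,q,L)}\mathbb E_P^*\Big[\sup_{x\in\mathcal B}|\widehat\theta(x)-\theta_P(x)|\Big].$$

Here $\mathbb E^*$ is outer expectation, and rules may depend on $(G,\omega,q,L)$. Unless stated otherwise, constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $(G,q,L)$. The same holds for the thresholds in "for large $n$".

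## 4 Setup: A Multiscale Radial Estimator

The estimator treats each arm $A$ separately. It has three tuning constants: $\gamma$ and $K$ come from Lemma 1, and $\Lambda_*>1$ is a large constant fixed in the proof of Proposition 1. The subscript $n$ is dropped from $h,\Lambda,\rho,\delta$ when convenient.

**Definition 6.** (Radial averages and kernels) *For a weight $w$ on $[0,\infty)$ and a query point $x$, put*

$$D[w]=\frac1n\sum_{i:X_i\in A}w(\|X_i-x\|),\qquad N[w]=\frac1n\sum_{i:X_i\in A}w(\|X_i-x\|)Y_i.$$

*Let $N^\psi[w]$ be $N[w]$ with each $Y_i$ clipped to $[-1/\rho,1/\rho]$. Fix $k_0,k_1,k_2,k_+\in C_c^1(1,2)$ such that*

$$\int k_i(u)u^j\,du=\mathbf 1\{i=j\}\quad(0\le i,j\le2),\qquad k_+\ge0,\qquad\int k_+(u)u\,du=1.$$

*Write $k_{i,s}(r)=s^{-i-1}k_i(r/s)$ and $\lambda(s)=D[s^{-2}k_+(\cdot/s)]$. When $\Lambda\ge\Lambda_*$, put*

$$\bar\delta=\delta\sqrt\Lambda,\quad H=n^{-1/4}\omega_n^{-1/2},\quad Q=4K^3,\quad m=\Big\lfloor\log_2\frac{H}{Q\bar\delta}\Big\rfloor,\quad \bar k=\frac1m\sum_{j=0}^{m-1}k_{0,\,2^jQ\bar\delta}.$$

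The kernels $k_i$ can be obtained by multiplying a nonnegative bump by suitable quadratic polynomials. The statistic $\lambda(s)$ estimates $f(x)$ times the angle that the arm occupies at radii near $s$. A change in this angle signals a corner.

**Definition 7.** (Estimator $\widehat\theta_n$) *If $\Lambda<\Lambda_*$, take $\widehat\mu_A(x)=N^\psi[w]/D[w]$ with $w(r)=h^{-2}(2-r/h)_+$. Otherwise let $\mathcal S=\{2^j\delta:j=0,1,\dots,\ 2^j\delta\le2Kh\}$, and flag $s\in\mathcal S$ if*

$$\big|\lambda(2Ks)-\lambda(s/(2K))\big|>\tfrac\gamma4\,\lambda(s/(2K)).$$

- ***(No flag.)*** *Take $\widehat\mu_A(x)=N^\psi[k_{1,h}]/D[k_{1,h}]$.*
- ***(Distant corner.)*** *If the smallest flagged scale $s$ exceeds $\bar\delta$, take $\widehat\mu_A(x)=N[k_{1,s/Q}]/D[k_{1,s/Q}]$.*
- ***(Nearby corner.)*** *If the smallest flagged scale $s$ is at most $\bar\delta$, take $\widehat\mu_A(x)=N[\widehat w]/D[\widehat w]$, where*

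$$\widehat f=\frac{\lambda(s/Q)}\pi,\qquad\widehat\phi=\frac{D[k_{1,H}]}{2\widehat f},\qquad\widehat b=\frac{D[\bar k]}{\widehat f},$$

$$\widehat w=\frac{\sin\widehat\phi}{\widehat b}\,\bar k-\frac{\cos\widehat\phi}2\,k_{1,H}+\frac{\widehat b}{4\sin\widehat\phi}\,k_{2,H}.$$

*An undefined value is replaced by zero, and $\widehat\mu_A$ is clipped to $[-L,L]$. Finally, $\widehat\theta_n=\widehat\mu_S$ in the unsigned experiment and $\widehat\theta_n=\widehat\mu_S-\widehat\mu_{\mathcal X\setminus S}$ in the signed experiment.*

This is a single Borel function of $V_n(x)$, so it is a common-map rule. In the last branch, $\widehat\phi$ estimates the half-angle $\phi$ of the corner and $\widehat b$ estimates $a(x)\sin2\phi$.

## 5 Main Results

The first converse applies along any smooth piece of the boundary.

**Theorem 1.** (Edge Converse) *Let $G$ be a geometry, $q\ge1$ and $L\ge\max\{4,2f_0,2/f_0\}$. There are $c>0$ and $n_0$ such that, for every modulus $\omega$ and all $n\ge n_0$,*

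$$R_n^{\rm PI}\ge c\rho_n.$$

The laws in the proof have outcomes $\pm1$, smooth regressions, continuous arm variances in $[3/4,1]$, and densities in $[f_0/2,3f_0/2]$. On the unit square they belong to the CS class $\mathcal P_{\rm NP}(L,q)$ for every $L\ge4$. On the CS rectangle, each arm contains a quarter-disc at every boundary point, so the Gram, mass and slice conditions of $\mathcal P_{12}(p,\nu,L)$ hold once $L$ is large in terms of $p$. The case $\omega\equiv1$ thus recovers Theorems 1–3 of CS.

The second converse needs only one query point.

**Theorem 2.** (Corner Converse) *Let $G$ be a geometry with a corner. There is $L_0(G)$ such that, for $q\ge1$ and $L\ge L_0(G)$, there are $c>0$ and $n_0$ with the following properties for all $n\ge n_0$.*

- ***(Every modulus.)*** *For every modulus $\omega$, $R_n^{\rm PI}\ge c\delta_n$.*
- ***(Known uniform design.)*** *If $S$ is a polygon, the point-indexed minimax risk over the subclass with $f\equiv f_0$ is at least $c(n\log n)^{-1/4}$.*

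Both lower bounds allow the rule to know the geometry and the query point. The estimator that matches them uses the geometry only through its three tuning constants.

**Proposition 1.** (Common-Map Upper Bound) *Let $G$ be a geometry, $q\ge2$ and $L\ge4$. There are $\gamma,K,\Lambda_*,C,n_0$ such that, for every modulus $\omega$ and all $n\ge n_0$,*

$$\sup_{P\in\mathcal P(G,\omega,q,L)}\mathbb E_P^*\Big[\sup_{x\in\mathcal B}|\widehat\theta_n(x)-\theta_P(x)|\Big]\le C(\rho_n+\iota\delta_n).$$

**Theorem 3.** (Matched Frontier for Every Design Modulus) *Let $G$ be an unsigned or signed geometry. There is $L_0(G)$ such that, for $q\ge2$ and $L\ge L_0(G)$, there are $c,C>0$ and $n_0$ with*

$$c(\rho_n+\iota\delta_n)\le R_n^{\rm PI}\le R_n^{\rm CM}\le C(\rho_n+\iota\delta_n)$$

*for every modulus $\omega$ and all $n\ge n_0$. For $q=1$ and $L\ge L_0(G)$, both risks have order $(\log n/n)^{1/4}$ for every modulus.*

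Table 2 evaluates the frontier by substitution in Definition 3.

| $\omega(t)$ for $t\le1$ | No corner | At least one corner |
|---|---|---|
| $1$ | $(\log n/n)^{1/4}$ | $(\log n/n)^{1/4}$ |
| $\{1+\alpha^{-1}\log(1/t)\}^{-\alpha}$, $0<\alpha\le\frac12$ | $n^{-1/4}(\log n)^{(1-2\alpha)/4}$ | $n^{-1/4}(\log n)^{(1-2\alpha)/4}$ |
| $\{1+\alpha^{-1}\log(1/t)\}^{-\alpha}$, $\alpha>\frac12$ | $n^{-1/4}(\log n)^{(1-2\alpha)/4}$ | $(n\log\log n)^{-1/4}$ |
| $t^\beta$, $0<\beta\le1$ | $(\log n/n)^{(1+\beta)/(4+2\beta)}$ | $(n\log n)^{-1/4}$ |

Table 2: Minimax rates for $q\ge2$, with $\alpha$ and $\beta$ fixed.

**Corollary 1.** (Two Endpoints) *Let $q\ge2$ and $L\ge L_0(G)$.*

- ***(No equicontinuity.)*** *Both risks have order $(\log n/n)^{1/4}$ if $\omega(0+)>0$. Otherwise both are $o((\log n/n)^{1/4})$.*
- ***(Known uniform design.)*** *If $S$ is a polygon, both minimax risks over the subclass with $f\equiv f_0$ have order $(n\log n)^{-1/4}$.*

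## 6 Discussion and Extensions

On a fixed piecewise smooth geometry with $q\ge2$, the scale $(\log n/n)^{1/4}$ is the price of a density class that is not equicontinuous. Any common modulus that vanishes at zero gives a faster rate. Without corners, a Lipschitz density gives $(\log n/n)^{1/3}$, which is the classical sup-norm rate for $q=2$ with observed locations [Stone, 1982].

Corners impose a separate limit. Theorem 2 shows that the exponent $1/4$ suggested by the kink bias in CTY binds every distance-based rule. On a polygon, neither additional smoothness nor knowledge of a uniform design removes it. Under a Hölder density, however, the order $n^{-1/4}$ can be improved by a factor of exactly $(\log n)^{1/4}$.

Taking the supremum near a corner costs no further logarithm. Beyond $\bar\delta_n$, the stochastic errors on successive dyadic distances from the corner form a geometric series. Within $\bar\delta_n$, the query points use essentially the same annuli.

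**Open questions.** The estimator is tuned to $\omega$, and adaptation to an unknown modulus is not addressed. The constants depend on the geometry, so the results do not cover cusps or a growing number of corners. Exact constants, higher dimensions, and densities smoother than Lipschitz on boundaries without corners are also outside the scope of the paper.

# Appendices

## A Circle Sections and Radial Moments

The geometry enters the proofs through the intersection of an arm with a small circle about the query point. Fix $\gamma\in(0,1)$ such that every corner half-angle is at distance at least $\gamma$ from $0$, $\pi/2$ and $\pi$.

**Lemma 1.** (Circle Sections) *There are constants $C_G$ and $K\ge4$, depending only on $G$, with the following properties. For $x\in\mathcal B$ and $a=a(x)$, call a radius $r\in(0,1/K]$ inner if $r\le a/K$ and outer if $r\ge Ka$. For each arm $A$ and each of these two ranges, there are an orthonormal frame $(e_1,e_2)$ and numbers $\phi,b$ such that, with $u(t)=e_1\cos t+e_2\sin t$, the section $\{t:x+ru(t)\in A\}$ is an interval modulo $2\pi$ with endpoints*

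$$t_+=\phi+\epsilon_+(r),\qquad t_-=-\phi-\arcsin(b/r)+\epsilon_-(r).\tag{3}$$

- ***(Inner range.)*** *$\phi=\pi/2$, $b=0$, and $e_2$ is tangent to $\mathcal B$ at $x$.*
- ***(Outer range.)*** *$2\phi$ is the angle of $A$ at the nearest corner, and $b=a\sin2\phi$.*
- ***(Remainders.)*** *The functions $\epsilon_\pm$ are $C^1$, with $|\epsilon_\pm|\le C_Gr$ and $|\epsilon_\pm'|\le C_G$. They vanish if $S$ is a polygon. Moreover, $|t_\pm\mp\phi|\le\gamma^2/20$.*
- ***(Covering.)*** *For $s>0$, the set $\{x\in\mathcal B:a(x)\le s\}$ is covered by one boundary arc of length at most $C_Gs$ per corner.*

*Proof of Lemma 1. Step 1: localization.* Near each of its points, $\mathcal B$ is asymptotic to a line or to the boundary of a nondegenerate wedge. By compactness there is $C_0\ge1$ such that any two boundary points at distance $v$ are joined by a boundary arc of length at most $C_0v$. This gives the covering claim.

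Take $K$ large; in the signed case, large enough that discs of radius $1/K$ centered on $\mathcal B$ lie in $\mathcal X$. Put the origin at $x$ in the inner case and at the nearest corner in the outer case, so that $\|x\|\le r/K$. The part of $\mathcal B$ within distance $r$ of $x$ then lies on two $C^2$ branches of length $2C_0r$ issuing from the origin.

Let $e_1$ bisect the angle of $A$ at the origin. Choose $e_2$ so that $x$ lies on the branch with initial direction $u(\phi)$. In arclength, the branches satisfy

$$p_\pm(s)=s\,u(\pm\phi)+O(s^2),\qquad p_\pm'(s)=u(\pm\phi)+O(s).$$

*Step 2: crossings.* The distance $\|p_\pm(s)-x\|$ is below $r$ at $s=0$ and above $r$ at $s=2r$. Wherever it equals $r$, we have $|s-r|\le r/4$ and $(p_\pm-x)\cdot p_\pm'\ge r/2$. Each branch therefore crosses the circle exactly once, and transversally. The crossing parameter $s_\pm(r)$ is $C^1$, with $0<s_\pm'\le2$.

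The segment from the origin to $x+re_1$ starts into $A$ and does not meet either branch again. Hence the section is the arc between the two crossings that contains $t=0$.

*Step 3: angles.* Put $\nu_\pm=u(\pm\phi+\pi/2)$. Then $\cos(t_\pm\mp\phi)>0$ and

$$r\sin(t_\pm\mp\phi)=\nu_\pm\cdot p_\pm(s_\pm(r))-\nu_\pm\cdot x.$$

The first term on the right is $O(r^2)$, with derivative $O(r)$. The second vanishes in the inner case. In the outer case $x=a\,u(\phi)+O(a^2)$, so $\nu_+\cdot x=O(a^2)$ and $\nu_-\cdot x=b+O(a^2)$.

Thus $\sin(t_+-\phi)=y_+(r)$ and $\sin(t_-+\phi)=-b/r+y_-(r)$, where $y_\pm=O(r)$ and $y_\pm'=O(1)$. For a polygon, $y_\pm=0$. Since $\arcsin$ has two bounded derivatives on $[-1/2,1/2]$, this proves (3) and the bounds on $\epsilon_\pm$.

These bounds persist when $K$ increases. Enlarge $K$ until $\arcsin(1/K)+C_G/K\le\gamma^2/20$. □

Write $\mu=\mu_A$. The population versions of the radial averages are

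$$\bar D[w]=\int_Aw(\|z-x\|)f(z)\,dz,\qquad \bar N[w]=\int_Aw(\|z-x\|)\mu(z)f(z)\,dz.$$

Also put $\bar U[w]=\bar N[w]-\mu(x)\bar D[w]$.

**Lemma 2.** (Radial Moments) *Let $q\ge2$, and let $w$ be bounded and supported in the inner or in the outer range of $x$. Put*

$$M_j=\int w(r)r^j\,dr,\qquad \mathcal R_j(w)=\int|w(r)|\big\{|b|^{3+j}r^{-2}+r^{1+j}\omega(r)\big\}\,dr.$$

*Then*

$$\bar D[w]=f(x)(2\phi M_1+bM_0)+O(\mathcal R_0(w)),$$

$$\bar U[w]=f(x)\,\nabla\mu(x)\cdot(B_1e_1+B_2e_2)+O(\mathcal R_1(w)),$$

*where*

$$B_1=2M_2\sin\phi+bM_1\cos\phi-\tfrac12b^2M_0\sin\phi,\qquad B_2=-bM_1\sin\phi-\tfrac12b^2M_0\cos\phi.$$

*Proof of Lemma 2.* At $z=x+ru(t)$, Taylor's theorem and $r\le\omega(r)$ give

$$f(z)=f(x)+O(\omega(r)),\qquad \{\mu(z)-\mu(x)\}f(z)=rf(x)\nabla\mu(x)\cdot u(t)+O(r\omega(r)).$$

With $y=b/r$, formula (3) gives

$$t_+-t_-=2\phi+y+O(|y|^3+r),$$

$$\int_{t_-}^{t_+}\cos t\,dt=2\sin\phi+y\cos\phi-\tfrac12y^2\sin\phi+O(y^4+r),$$

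$$\int_{t_-}^{t_+}\sin t\,dt=-y\sin\phi-\tfrac12y^2\cos\phi+O(y^4+r).$$

Integrate the first expansion against $w(r)r\,dr$ and the other two against $w(r)r^2\,dr$. □

## B Global and Local Maximal Inequalities

The first inequality covers the whole boundary and pays a logarithm. The second covers a neighborhood of the corners and does not.

**Lemma 3.** (Global Bound) *Let $k$ be Lipschitz on $[0,\infty)$ and zero on $[2,\infty)$. Let $s\le1$ satisfy $\varrho:=\sqrt{\log n/(ns^2)}\le1$, and put $w=s^{-2}k(\cdot/s)$. There is $C=C(G,L,k)$ such that, for $n\ge3$, with probability at least $1-n^{-2}$,*

$$\sup_{x\in\mathcal B}|D[w]-\bar D[w]|\le C\varrho.$$

*When $s=h$, the same conclusion holds for $|N^\psi[w]-\bar N[w]|$.*

*Proof of Lemma 3.* In both cases the summands are bounded by $Cs^{-2}\varrho^{-1}$. Their second moments are at most $Cs^{-2}$, because $f\le L$ and $\mathbb E[Y^2\mid X]\le L+L^2$.

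Bernstein's inequality [Boucheron et al., 2013, Section 2.8] states that an average of $n$ independent centered variables, each bounded by $B$ and of variance at most $v$, exceeds $t$ in absolute value with probability at most $2\exp\{-nt^2/(2v+2Bt/3)\}$. For a large enough $C$, a deviation above $C\varrho$ at a fixed $x$ therefore has probability at most $n^{-2}$ divided by the size of a minimal $n^{-3}$-net of $\mathcal B$.

The summands are Lipschitz in $x$ with constant $Cs^{-3}\varrho^{-1}\le Cn^2$. A union bound over the net thus controls the supremum. Finally, clipping changes $Y$ by at most $\rho Y^2$, so $|\mathbb EN^\psi[w]-\bar N[w]|\le C\rho$. □

For $w\in C_c^1(0,\infty)$, write $\|w\|^2=\int w(r)^2r\,dr$. When $\iota=1$, define

$$Z_s[w]=\sup_{x\in\mathcal B:\ a(x)\le4K^2s}\big\{|N[w]-\bar N[w]|+|D[w]-\bar D[w]|\big\}.$$

**Lemma 4.** (Local Bound) *For $s>0$ and deterministic $w\in C_c^1(0,\infty)$,*

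$$\mathbb EZ_s[w]\lesssim n^{-1/2}(\|w\|+s\|w'\|).$$

*Proof of Lemma 4.* By Lemma 1, it suffices to treat one arc of length $l\lesssim s$, parametrized by arclength $v$. Along it, $\xi(v)=N[w]-\bar N[w]$ is Lipschitz, so

$$\sup_v|\xi(v)|\le|\xi(0)|+\int_0^l|\xi'(v)|\,dv.$$

Except at finitely many $v$, the derivative $\xi'(v)$ is a centered average of i.i.d. terms bounded in absolute value by $|w'(\|X_i-x(v)\|)Y_i|$. Hence $\mathbb E\xi'(v)^2\lesssim\|w'\|^2/n$, and likewise $\mathbb E\xi(0)^2\lesssim\|w\|^2/n$. Take expectations. The same argument with $Y_i$ replaced by $1$ handles $D$. □

## C Compressed Testing and Angular Tilts

The next lemma needs only the compressed likelihood ratios to be localized. The alternatives themselves may overlap.

**Lemma 5.** (Compressed Mixture Bound) *Let $P_0,\dots,P_J$ be laws and $x_1,\dots,x_J\in\mathcal B$. Assume the following for $1\le j\le J$.*

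- ***(Separation.)*** *$|\theta_{P_j}(x_j)-\theta_{P_0}(x_j)|\ge\Delta$.*
- ***(Likelihood ratios.)*** *The law of $V_1(x_j)$ under $P_j$ has density $1+\zeta_j$ with respect to its law under $P_0$. As functions of $(Y,X)$, these satisfy $\mathbb E_0\zeta_j^2\le\kappa$ and $\zeta_j\zeta_k=0$ for $k\ne j$.*
- ***(Budget.)*** *$e^{n\kappa}-1\le J/4$.*

*Then every point-indexed rule has expected boundary sup-loss at least $\Delta/8$ under one of these laws.*

*Proof of Lemma 5.* Let $\Pi_j=\prod_{i\le n}\{1+\zeta_j(Y_i,X_i)\}$, and let $\bar\Pi$ be the average of the $\Pi_j$. Under $P_0$, the $\Pi_j$ have mean one, are uncorrelated, and have second moments at most $e^{n\kappa}$. Hence $\mathbb E_0|\bar\Pi-1|\le1/2$.

The event $E_j=\{|\widehat\theta(x_j)-\theta_{P_0}(x_j)|\ge\Delta/2\}$ depends only on $V_n(x_j)$, so $P_j(E_j)=\mathbb E_0[\Pi_j\mathbf 1_{E_j}]$. With $E=\bigcup_jE_j$,

$$\frac1J\sum_jP_j(E_j)\le\mathbb E_0[\bar\Pi\mathbf 1_E]\le P_0(E)+\frac12.$$

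Thus either $P_0(E)\ge1/4$, or $P_j(E_j^c)\ge1/4$ for some $j$. Under the corresponding law, the loss on that event is at least $\Delta/2$. □

For a function $\mu$ with $|\mu|\le1/2$ on $\mathcal X$ and a density $f$, define $P_{\mu,f}$ as follows. The score $X$ has density $f$, and $Y\in\{-1,1\}$ has conditional mean $\mu(X)$ on $S$ and zero off $S$. The target is then $\mu$ in both experiments.

Fix $x\in\mathcal B$ and one of its two ranges for the arm $S$. Use polar coordinates $(r,t)$ about $x$ in the frame of Lemma 1. For every $r>0$, let $\ell(r)$ be the angular measure of the section of $S$.

For each of the finitely many values of $\phi$, fix an odd, $2\pi$-periodic $C^1$ function $g$ that vanishes for $\phi/2\le|t|\le\pi$ and satisfies $\int_{-\pi}^\pi g(t)\sin t\,dt=1$. Since $g$ is odd, it is orthogonal to $1$ and to $\cos t$. For radii in the chosen range, the section contains $[-\phi/2,\phi/2]$, so $\ell(r)\ge\phi$.

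**Lemma 6.** (Angular Tilt) *Let $\tau(r)$ be $C^1$ with compact support in the chosen range.*

- ***(Comparison.)*** *If $|\tau g|\le1/2$, then $f_\tau=f_0\{1-\tau(r)g(t)\}$ is a density on $\mathcal X$. For $|\mu|,|\tilde\mu|\le1/2$, put*

$$v(r)=\frac1{\ell(r)}\int_{\rm section}\{\tilde\mu\,(1-\tau g)-\mu\}\,dt,$$

*with $v(r)=0$ if $\ell(r)=0$. The law of $V_1(x)$ under $P_{\tilde\mu,f_\tau}$ has density $1+\zeta$ with respect to its law under $P_{\mu,f_0}$. Here $\zeta=0$ wherever $v(\|X-x\|)=0$, and under $P_{\mu,f_0}$,*

$$\mathbb E\zeta^2\le3\pi f_0\int v(r)^2r\,dr.$$

- ***(Modulus.)*** *If $|\tau|\le B\omega(s)$ and $|\tau'|+|\tau|/r\le B\omega(s)/s$ for some $s>0$, then the increment of $\tau g$ between any two points $z\ne z'$ is at most $CB\omega(\|z-z'\|)$. The constant $C$ depends only on $G$.*

*Proof of Lemma 6.* The tilt is supported in $S$ and integrates to zero on each circle. Hence $f_\tau$ is a density, and the joint law of the distance $R=\|X-x\|$ and the arm is unchanged.

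Given $R=r$ and $X\in S$, the mean of $Y$ changes from some $\bar\mu(r)\in[-1/2,1/2]$ to $\bar\mu(r)+v(r)$. A law on $\{-1,1\}$ is determined by its mean, so

$$\zeta=\mathbf 1\{X\in S\}\frac{Yv(R)}{1+Y\bar\mu(R)}.$$

Its conditional second moment on $S$ is $v^2/(1-\bar\mu^2)\le4v^2/3$. Since $\ell\le2\pi$, the first claim follows.

For the second claim, $\tau g$ is bounded by $CB\omega(s)$ and is Lipschitz on $\mathbb R^2$ with constant $CB\omega(s)/s$. Apply (1). □

## D Reproducibility Note

The proofs have not been machine checked. They use Bernstein's inequality, as stated in Appendix B, and otherwise only elementary analysis and probability. No theorem of CTY or CS is assumed.

## E Proofs of the main results

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,1/2]$ and zero on $[1,\infty)$.

*Proof of Proposition 1.* It suffices to bound the error on one arm. Since $|\mu|\le L$, clipping does not increase the error, and the error never exceeds $2L$. Events of probability at most $1/n$ therefore contribute $O(\rho)$ to the risk. By (2), every radius used by the estimator is at most $1/K$ for large $n$.

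**Step 1: the case $\Lambda<\Lambda_*$.** Here $\omega_n$ is bounded below, so $h\lesssim\rho$. If $a(x)\ge h/(2K)$, all radii up to $h/(2K^2)$ are inner. Otherwise all radii in $[h/2,h]$ are outer. In either case, Lemma 1 gives $\bar D[w]\gtrsim1$ for $w=h^{-2}(2-r/h)_+$.

The Lipschitz property of $\mu$ gives $|\bar U[w]|\lesssim h$. Lemma 3 then bounds the risk by $C\rho$. This step is also valid for $q=1$.

**Step 2: calibration and a good event.** From now on $\Lambda\ge\Lambda_*$. The constants below do not depend on $\Lambda_*$, which is taken large enough to absorb them where needed. The definitions give

$$H\le h,\qquad H^2\omega_n=n^{-1/2}=\delta\bar\delta,\qquad H/\bar\delta=e^{(\Lambda-1)/2}\Lambda^{-1/4}.$$

Since $\omega_n=e^{1-\Lambda}$, it follows that

$$m\asymp\Lambda,\qquad H\omega_n\lesssim\delta,\qquad \omega_n+\bar\delta/H\lesssim1/\Lambda,\qquad\bar\delta/\Lambda\le\delta.\tag{4}$$

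The estimator uses $O(\log n)$ deterministic scales, all in $[\delta/Q,4K^2h]$. Let $\mathcal E$ be the event that the bounds of Lemma 3 hold for the four kernels at all these scales, and for $N^\psi[k_{1,h}]$. For large $n$, $P(\mathcal E^c)\le1/n$. By (2),

$$\sqrt{\log n/(n\delta^2)}\lesssim1/\Lambda.\tag{5}$$

Steps 3–6 take place on $\mathcal E$, at an arbitrary $x\in\mathcal B$ with $a=a(x)$.

**Step 3: flags locate the corner.** Suppose $\lambda(s')$ is one of the statistics used and $[s',2s']$ is inner or outer. Lemma 1, the modulus condition, (4) and (5) give

$$|\lambda(s')/f(x)-2\phi|\le\gamma^2/10+O(1/\Lambda)\le0.15\gamma^2.$$

If the two kernels in the test for $s$ lie in the same range, their relative difference is at most $0.3\gamma^2/(2\gamma-0.15\gamma^2)<\gamma/4$. If the smaller is inner and the larger is outer, it is at least $(2\gamma-0.3\gamma^2)/(\pi+0.15\gamma^2)>\gamma/4$.

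The first situation occurs when $a\ge4K^2s$ or $a\le s/(2K^2)$. The second occurs when $s\le a\le2s$. Consequently,

$$s\text{ is flagged}\ \Longrightarrow\ \frac{s}{2K^2}<a<4K^2s,\tag{6}$$

$$\text{no scale is flagged}\ \Longrightarrow\ a<\delta\ \text{ or }\ a>2Kh.\tag{7}$$

For a flagged $s$, the radii up to $2s/Q$ are inner and the radii in $[Qs,1/K]$ are outer. If $\iota=0$, nothing is flagged.

**Step 4: no flag.** By (7), the interval $[h,2h]$ is either inner, with $b=0$, or outer, with $|b|\le\delta$. The second case requires $\iota=1$. The kernel $k_{1,h}$ has moments $(M_0,M_1,M_2)=(0,1,0)$, so Lemma 2 gives

$$D[k_{1,h}]=2\phi f(x)+O(1/\Lambda)\gtrsim1,\qquad|\bar U[k_{1,h}]|\lesssim\rho+\iota\delta.$$

On $\mathcal E$, both $N^\psi[k_{1,h}]$ and $D[k_{1,h}]$ are within $C\rho$ of their population versions. The error is therefore $O(\rho+\iota\delta)$.

**Step 5: a distant corner.** The kernel $w=k_{1,s/Q}$ has inner support. Lemma 2 gives $D[w]=\pi f(x)+O(1/\Lambda)\gtrsim1$. It also gives $|\bar U[w]|\lesssim s\omega(s)\lesssim\rho$, because $s\le2Kh$. By (6), the error is $O(\rho+Z_s[k_{1,s/Q}])$.

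**Step 6: a nearby corner.** Now $\delta\le s\le\bar\delta$. Let $\phi$ and $b$ be the outer parameters. By (6), $\delta\lesssim|b|\lesssim\bar\delta$ and $|b|\le H$. The three weights

$$w_0=\bar k/b,\qquad w_1=k_{1,H},\qquad w_2=b\,k_{2,H}$$

are supported in $[Q\bar\delta,2H]$, which is outer. Summing geometric series over the scales in $\bar k$ and using (4) gives

$$\mathcal R_0(w_0)\lesssim\frac{b^2}{m\bar\delta^2}+\frac{H\omega_n}{m|b|}\lesssim\frac1\Lambda,\qquad \mathcal R_1(w_0)\lesssim\frac{|b|^3}{m\bar\delta^2}+\frac{H^2\omega_n}{m|b|}\lesssim\frac{\bar\delta}\Lambda\le\delta.$$

For $i=1,2$,

$$\mathcal R_0(w_i)\lesssim(\bar\delta/H)^3+\omega_n\lesssim1/\Lambda,\qquad\mathcal R_1(w_i)\lesssim\bar\delta(\bar\delta/H)^3+H\omega_n\lesssim\delta.$$

On $\mathcal E$, each $D[k_{0,s'}]$ appearing in $D[\bar k]$ is within $C\sqrt{\log n/n}$ of its mean. With (5), this and the bounds at scale $H$ give $|D[w_i]-\bar D[w_i]|\lesssim1/\Lambda$ for $i=0,1,2$. Lemma 2 now yields

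$$(D[w_0],D[w_1],D[w_2])=f(x)(1,2\phi,0)+O(1/\Lambda).$$

Applied in the inner range, Lemma 2 also gives $\widehat f=f(x)+O(1/\Lambda)$. Hence $\widehat\phi=\phi+O(1/\Lambda)$ and $\widehat b/b=1+O(1/\Lambda)$. It follows that $\widehat w=c_0w_0+c_1w_1+c_2w_2$, with

$$(c_0,c_1,c_2)=\Big(\sin\phi,\ -\frac{\cos\phi}2,\ \frac1{4\sin\phi}\Big)+O(1/\Lambda).\tag{8}$$

The denominator satisfies

$$D[\widehat w]=f(x)(\sin\phi-\phi\cos\phi)+O(1/\Lambda)\gtrsim1,$$

because $\sin\phi-\phi\cos\phi=\int_0^\phi t\sin t\,dt>0$.

The moments of $\widehat w$ are $(M_0,M_1,M_2)=(c_0/b,c_1,bc_2)$. In Lemma 2, therefore,

$$B_1=b\big(2c_2\sin\phi+c_1\cos\phi-\tfrac12c_0\sin\phi\big),\qquad B_2=-b\big(c_1\sin\phi+\tfrac12c_0\cos\phi\big).$$

Both brackets vanish at the leading term of (8). Lemma 2 is deterministic, so it applies to the random weight $\widehat w$ and gives $|\bar U[\widehat w]|\lesssim|b|/\Lambda+\delta\lesssim\delta$.

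By linearity in the weight and (6), the error is at most a constant times

$$\delta+\delta^{-1}Z_{\bar\delta}[\bar k]+Z_{\bar\delta}[k_{1,H}]+HZ_{\bar\delta}[k_{2,H}].$$

**Step 7: expectation.** If $\iota=0$, Step 4 completes the proof. Otherwise, the sup-loss on $\mathcal E$ is at most $C(\rho+\delta+W)$, where the measurable variable $W$ is

$$W=\sum_{s\in\mathcal S,\ s>\bar\delta}Z_s[k_{1,s/Q}]+\delta^{-1}Z_{\bar\delta}[\bar k]+Z_{\bar\delta}[k_{1,H}]+HZ_{\bar\delta}[k_{2,H}].$$

Scaling gives $\|k_{i,s}\|\asymp s^{-i}$ and $\|k_{i,s}'\|\asymp s^{-i-1}$. The summands of $\bar k$ have disjoint supports, so $\|\bar k\|\asymp m^{-1/2}$ and $\|\bar k'\|\lesssim(m\bar\delta)^{-1}$. By Lemma 4,

$$\mathbb EW\lesssim\frac1{\sqrt n}\Big(\sum_{s\in\mathcal S,\ s>\bar\delta}\frac1s+\frac1{\delta\sqrt m}+\frac1H\Big)\lesssim\frac1{\sqrt n\,\bar\delta}=\delta.$$

This proves the proposition. □

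*Proof of Theorem 1.* **Step 1: the null law and query points.** Choose a point $x_*\in\mathcal B$ that is not a corner, with unit tangent $e$. Choose a short arc $\Gamma$ around it and a constant $r_1>0$ such that, for all $x\in\Gamma$, the radii up to $r_1$ are inner and $|e\cdot e_2(x)|\ge1/2$. For large $n$, we have $2h\le r_1$, and $\Gamma$ contains $J\gtrsim1/h$ points $x_j$ at mutual distances greater than $2h$.

Put $\eta=1/(4\max\{1,\operatorname{diam}\mathcal X\})$, $\mu_0(z)=\eta\,e\cdot(z-x_*)$ and $P_0=P_{\mu_0,f_0}$.

**Step 2: the alternatives.** Let $\Delta=\varepsilon\rho$, where $\varepsilon\in(0,1)$ is a small constant. In the inner coordinates about $x_j$, put

$$\mu_j=\mu_0+\Delta\chi(r/r_1),\qquad \tau_j(r)=\frac{\Delta\,\ell(r)\{\chi(r/r_1)-\chi(r/h)\}}{\eta\,(e\cdot e_2)\,r},\qquad P_j=P_{\mu_j,f_{\tau_j}}.$$

For large $n$, the derivatives of $\mu_j$ of orders $0,\dots,q$ are bounded by $1/2$ on the convex hull of $\mathcal X$. The tilt is supported in $[h/2,r_1]$, where $|\ell'|\le2C_G$. Since $\Delta=\varepsilon h\omega_n$,

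$$|\tau_j|\lesssim\varepsilon\omega_n,\qquad|\tau_j'|+|\tau_j|/r\lesssim\varepsilon\omega_n/h.$$

Lemma 6 with $s=h$ shows that $P_j\in\mathcal P(G,\omega,q,L)$ when $\varepsilon$ is small.

**Step 3: testing.** On a circle about $x_j$, we have $\int\mu_jg\,dt=\eta(e\cdot e_2)r$. The function $v$ of Lemma 6 is therefore

$$v(r)=\Delta\chi(r/r_1)-\frac{\eta(e\cdot e_2)\,r\,\tau_j(r)}{\ell(r)}=\Delta\chi(r/h).$$

It vanishes for $r\ge h$, so the $\zeta_j$ have disjoint supports. Moreover,

$$n\,\mathbb E_0\zeta_j^2\lesssim n\Delta^2h^2=\varepsilon^2\log n.$$

Choose $\varepsilon$ so that the left side is at most $(\log n)/7$. By (2), $J\gtrsim(n/\log n)^{1/6}$, so the budget in Lemma 5 holds for large $n$. Hence $R_n^{\rm PI}\ge\varepsilon\rho/8$. □

*Proof of Theorem 2.* **Step 1: a nearly invisible regression.** Take $x\in\mathcal B$ with $a(x)=a$, where $a>0$ tends to zero at a rate specified below. Use the outer coordinates about $x$, and put

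$$\beta_0=\frac{b\sin\phi}{2\phi},\qquad \mu_1=\eta\,\chi(r/r_1)\,(r\sin t+\beta_0).$$

The constant $r_1\le1/(2K)$ is fixed in Step 2. Since $r\sin t=(z-x)\cdot e_2$, the function $\mu_1$ is smooth. Choose $\eta=\eta(r_1,q)>0$ so that its derivatives of orders $0,\dots,q$ are bounded by $1/2$. The null law is $P_0=P_{0,f_0}$, and the separation is $|\mu_1(x)|=\eta|\beta_0|\asymp a$.

For outer $r$, define

$$F(r)=\int_{t_-}^{t_+}(r\sin t+\beta_0)\,dt=r(\cos t_--\cos t_+)+\beta_0(t_+-t_-).$$

Write $F=F_0+F_1$, where $F_0$ is obtained by setting $\epsilon_\pm=0$ in (3). The choice of $\beta_0$ cancels the constant term and leaves

$$F_0(r)=b\,\Phi(b/r),\qquad\Phi(y)=\cos\phi\,\frac{\sqrt{1-y^2}-1}y+\frac{\sin\phi}{2\phi}\arcsin y.$$

The function $\Phi$ is smooth on $[-1/4,1/4]$, with $\Phi(0)=0$. Together with the remainder bounds of Lemma 1, this gives

$$|F_0|+r|F_0'|\le Ca^2/r,\qquad|F_1|+r|F_1'|\le Cr^2,\tag{9}$$

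where $C$ depends only on $G$. If $S$ is a polygon, then $F_1=0$.

**Step 2: hiding the large radii.** If $\omega_n^2\log n>1$, then $\rho\ge n^{-1/4}\ge\delta$, and Theorem 1 gives the first claim. Assume therefore that $\omega_n^2\log n\le1$.

Set $a=\varepsilon\delta$ with $\varepsilon\in(0,1)$, and let $\sigma$ solve $\sigma^2\omega(\sigma)=a^2$. Since $a^2\le h^2\omega_n$,

$$\sigma\le h,\qquad\sigma^3\le a^2,\qquad\sigma/a\ge\omega_n^{-1/2}\ge(\log n)^{1/4}.$$

For large $n$, the interval $[\sigma/2,2r_1]$ is thus outer. On this interval define

$$\tau(r)=\{\chi(r/(2r_1))-\chi(r/\sigma)\}\,F(r)/r,$$

and put $\tau=0$ elsewhere. Split $\tau=\tau^{(0)}+\tau^{(1)}$ according to $F=F_0+F_1$. The derivatives of both cutoffs are at most $C/r$, so (9) gives

$$|\tau^{(0)}|\le C\omega(\sigma),\qquad|(\tau^{(0)})'|+|\tau^{(0)}|/r\le C\omega(\sigma)/\sigma,$$

$$|\tau^{(1)}|\le Cr_1,\qquad|(\tau^{(1)})'|+|\tau^{(1)}|/r\le C.$$

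Again $C$ depends only on $G$. Because $\omega(\sigma)\le(\log n)^{-1/2}$, a sufficiently small $r_1$ ensures $|\tau g|\le1/2$ for large $n$.

Apply the modulus bound of Lemma 6 to $\tau^{(0)}$ with $s=\sigma$ and to $\tau^{(1)}$ with $s=1$. It shows that $f_\tau$ has increments at most $C_1f_0\,\omega(\|z-z'\|)$, with $C_1=C_1(G)$. Hence $P_1=P_{\mu_1,f_\tau}$ belongs to the class whenever

$$L\ge L_0(G):=\max\{4,\ 2f_0,\ 2/f_0,\ C_1f_0\}.$$

**Step 3: the divergence.** For $r\le Ka$ there is no tilt, and $|v(r)|\lesssim a$. For outer $r$,

$$\ell(r)v(r)=\eta\chi(r/r_1)\{F(r)-r\tau(r)\}=\eta\chi(r/r_1)\chi(r/\sigma)F(r).$$

For $r\ge r_1$, the regression $\mu_1$ vanishes. Thus $v=0$ for all $r\ge\sigma$. On $[Ka,\sigma]$ we have $r^2\le a^2/r$, so (9) gives $|v(r)|\lesssim a^2/r$. Lemma 6 yields

$$\mathbb E_0\zeta^2\lesssim a^4\{1+\log(\sigma/a)\}.$$

The assumption of Step 2 implies $\log\log n\le2\Lambda$. Therefore

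$$\log(\sigma/a)\le\log(h/a)=\log\frac1\varepsilon+\frac14\log(\Lambda\log n)+\frac12\log\frac1{\omega_n}\le\log\frac1\varepsilon+2\Lambda.$$

Since $na^4=\varepsilon^4/\Lambda$, it follows that $n\,\mathbb E_0\zeta^2\lesssim\varepsilon^4\{3+\log(1/\varepsilon)\}$. Choose $\varepsilon$ so that the left side is at most $\log(5/4)$. Lemma 5 with $J=1$ gives $R_n^{\rm PI}\gtrsim\delta$.

**Step 4: a known uniform design.** Let $S$ be a polygon. Take $\tau=0$ and $a=\varepsilon(n\log n)^{-1/4}$, so that both laws have density $f_0$. Since $F_1=0$, we have $|v(r)|\lesssim\min\{a,a^2/r\}$, and $v$ vanishes beyond $r_1$. Hence

$$n\,\mathbb E_0\zeta^2\lesssim na^4\{1+\log(1/a)\}\lesssim\varepsilon^4\{1+\log(1/\varepsilon)\}.$$

For small $\varepsilon$, Lemma 5 with $J=1$ gives the second claim. □

*Proof of Theorem 3.* Take $L_0(G)$ at least as large as the threshold in Theorem 1 and, if $\iota=1$, the threshold in Theorem 2. For $q\ge2$, these theorems give $R_n^{\rm PI}\gtrsim\max\{\rho_n,\iota\delta_n\}$. Proposition 1 gives the matching bound on $R_n^{\rm CM}$.

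For $q=1$, put $h=(\log n/n)^{1/4}$. Every class is contained in the class with $\omega\equiv1$, for which Step 1 of the proof of Proposition 1 gives risk $O(h)$.

For the lower bound, take $J\gtrsim1/h$ boundary points more than $2h$ apart. Use the density $f_0$, the null regression zero, and the alternatives $\mu_j(z)=\varepsilon h\chi(\|z-x_j\|/h)$. These laws belong to the class for small $\varepsilon$. Lemma 6 with $\tau=0$ gives disjointly supported $\zeta_j$ with $n\,\mathbb E_0\zeta_j^2\lesssim\varepsilon^2\log n$. For small $\varepsilon$ and large $n$, Lemma 5 then gives risk at least $\varepsilon h/8$. □

*Proof of Corollary 1.* We have

$$\frac{\rho_n}{(\log n/n)^{1/4}}=\omega_n^{1/2}\longrightarrow\omega(0+)^{1/2},\qquad\frac{\delta_n}{(\log n/n)^{1/4}}\le(\log n)^{-1/4}.$$

The first claim follows from Theorem 3.

In the second claim, the lower bound is part of Theorem 2. For the upper bound, the uniform density has the modulus $\omega(t)=\min\{t,1\}$. For this modulus, $\rho_n=(\log n/n)^{1/3}$ and $\Lambda_n\asymp\log n$, so Proposition 1 gives risk $O((n\log n)^{-1/4})$. □
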